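\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defn}[lemma]{Definition}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}

\title{A Short Proof of Line Failure Localization in Tree-Partitioned Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A line failure can change the operating points of generators far from the fault. Liang, Guo, Zocca, Low and Wierman proved that the unified controller prevents this in steady state when the balancing areas are connected in a tree. Their result assumes DC power flow, a pre-contingency point within its limits, strictly convex costs minimized at that point, and a feasible post-contingency control problem. It states that injections remain unchanged in every area that contains no endpoint of a failed line. The known proof solves the power flow equations for modified injections and analyzes the solution through a lemma on the graph Laplacian. We give a proof in which no equation is solved. Setting the angle deviations in the area to zero, and shifting them by one constant in each subtree attached to it, removes the response of that area and changes no other flow or injection. We also give a short averaging proof of the companion result: if the problem is infeasible, its line limits are finite, and the controller respects its control limits and follows the standard dual update, then some dual variable is unbounded.
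\end{abstract}

\section{Introduction}\label{sec:intro}
When a transmission line trips, its flow is redistributed over the grid, and the corrective actions that follow may involve distant generators. Liang, Guo, Zocca, Low and Wierman~\cite{liang2023} confine this response by combining two measures. The balancing areas are connected in a tree, and frequency is regulated by the \emph{Unified Controller (UC)}~\cite{zhao2016,mallada2017}, whose steady state solves a DC optimal power flow problem. Their main result is Proposition~5 of~\cite{liang2023}. For a pre-contingency point within its limits and strictly convex costs minimized there, it says that whenever this problem is feasible, an area touched by no failed line keeps all of its injections.

The intuition was given in the preliminary version~\cite{guo2019}: tie-line flows do not change, so the areas should decouple. The obstacle is that phase angles are shared by the whole network. Both papers cancel the response of the untouched area, obtain new angles by solving the power flow equations, and must then show that these angles produce the intended flows. That step rests on a lemma about solutions of the Laplacian equation, which~\cite{guo2019} describes as required for a rigorous proof.

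\textbf{Contributions of this paper:} \emph{We prove the localization result by writing the new angles down explicitly, which removes the Laplacian from the argument.} What remains is one sum over a cut and one substitution. The proof does not use uniqueness of the optimum, induction over the tree, or connectivity of the post-contingency network.

We fix the model in Section~\ref{sec:model} and prove localization in Section~\ref{sec:noncritical}. In Section~\ref{sec:critical} we treat the other guarantee of~\cite{liang2023}, that an infeasible problem makes a dual variable of the primal-dual controller unbounded. There a time average replaces the separating hyperplane and Farkas' lemma. No proof below invokes a result of the cited papers.

The plan of comparing the optimum with a point at which the untouched area does not respond is due to~\cite{guo2019,liang2023}, as is Lemma~\ref{lem:tie}. The localization result also appears, for quadratic costs and without proof, in~\cite{liang2020}. That bridges and cut vertices block the redistribution caused by non-cut outages is shown in~\cite{guo2021,zocca2021}, and the freedom to shift angles by a constant is textbook material. Our contribution is to use one such shift per subtree to build the comparison point. Bounding the constraint violation of a time average by the dual variable divided by time is a standard device~\cite{nedic2009,yu2015}, which we borrow. Dual divergence on infeasible problems is studied for discrete-time methods in~\cite{onnheim2017,applegate2021}.

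\section{The Model and the Tree Partition}\label{sec:model}
In this section, we recall the steady-state model of~\cite{liang2023} and record the one graph property that we need.

\subsection{Steady State under UC}
Let $\calG=(\calN,\calE)$ be the pre-contingency network, with arbitrarily oriented lines and with its buses partitioned into balancing areas. A line is a \emph{tie-line} if its endpoints lie in different areas. An \emph{initial failure} is a set $\calB\subseteq\calE$ of tripped lines. The surviving network $(\calN,\calE\setminus\calB)$ may be disconnected. Let $C$ be its incidence matrix, so that $(Cf)_j$ is the net flow out of bus $j$, and let $B$ be the diagonal matrix of its line coefficients $B_e>0$. The matrix $E$ has one row per area, equal to the indicator vector of that area.

The variables $\theta,\omega,d,f$ are the deviations of the angles, frequencies, controllable injections and line flows from their pre-contingency values. The failure acts through a disruption vector $r$, which vanishes at every bus that is not an endpoint of a line in $\calB$. The UC problem is
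\begin{subequations}\label{eq:uc}
\begin{align}
\min_{\theta,\omega,d,f}\quad & \sum_{j\in\calN}c_j(d_j) \label{eq:obj}\\
\text{s.t.}\quad & \omega=0, \label{eq:freq}\\
& r+d=Cf, \label{eq:bal}\\
& f=BC^T\theta, \label{eq:dc}\\
& ECf=0, \label{eq:ace}\\
& \ul f\le f\le \ol f, \label{eq:flim}\\
& \ul d\le d\le \ol d. \label{eq:dlim}
\end{align}
\end{subequations}
Constraint~\eqref{eq:ace} keeps the net export of each area unchanged. In~\cite{liang2023}, the post-contingency equilibrium is identified with an optimal solution of~\eqref{eq:uc}, based on convergence results such as~\cite{zhao2016,mallada2017}. We adopt this description and prove localization for every optimal solution.\footnote{Barrier costs with the value $+\infty$ are allowed, with the understanding that an optimal solution has finite cost.}

\begin{defn}[\cite{liang2023}]
The failure $\calB$ is \textbf{non-critical} if~\eqref{eq:uc} is feasible and \textbf{critical} otherwise. An area is \textbf{associated} with $\calB$ if it contains an endpoint of a line in $\calB$.
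\end{defn}

\subsection{Tree-Partitioned Networks}
\begin{defn}
The network $\calG$ is \textbf{tree-partitioned} if the multigraph with one vertex per area and one edge per tie-line is a tree.
\end{defn}

This includes the setting of~\cite{liang2023}, where the areas are the bridge-blocks of $\calG$ and the tie-lines are its bridges.

Fix an area $A$. Deleting $A$ from the tree leaves a number of subtrees, each of which was attached to $A$ by one edge. Let $S_1,\dots,S_q$ be their sets of buses. These sets partition $\calN\setminus A$ and have the following property.
\begin{itemize}
\item[\textbf{(T)}] Each $S_k$ is a union of areas. Exactly one line $e_k$ of $\calG$ joins $S_k$ to $\calN\setminus S_k$, and its endpoint $a_k$ outside $S_k$ lies in $A$.
\end{itemize}
The buses $a_k$ need not be distinct. The lines $e_1,\dots,e_q$ are precisely the tie-lines incident to $A$.

\section{Localization of Non-critical Failures}\label{sec:noncritical}
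In this section, we prove the main result. After a non-critical failure, \eqref{eq:flim} holds at equilibrium and no further line trips. The question is which buses take part in the response.

\subsection{Proof by Shifting Angles}
We begin with the tie-lines.

\begin{lemma}\label{lem:tie}
If $\calG$ is tree-partitioned, then every feasible point of~\eqref{eq:uc} has $f_e=0$ on every surviving tie-line $e$.
\end{lemma}
\begin{proof}
Apply (T) to an area incident to $e$, so that $e=e_k$ for some $k$. Adding the rows of~\eqref{eq:ace} for the areas in $S_k$ gives $0=\sum_{j\in S_k}(Cf)_j=\pm f_e$, since each line inside $S_k$ contributes twice, with opposite signs.
\end{proof}

\begin{prop}\label{prop:local}
Let $\calG$ be tree-partitioned, let $\calB$ be non-critical, and let $A$ be an area not associated with $\calB$. Assume that
\begin{itemize}
\item[(i)] $c_j(0)<c_j(s)$ for all $j\in A$ and $s\ne0$;
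\item[(ii)] the pre-contingency point respects the limits of $A$, that is, $\ul d_j\le0\le\ol d_j$ for $j\in A$ and $\ul f_e\le0\le\ol f_e$ for lines $e$ inside $A$.
\end{itemize}
Then every optimal solution $(\theta^*,0,d^*,f^*)$ of~\eqref{eq:uc} has $d_j^*=0$ for all $j\in A$.
\end{prop}
\begin{proof}
Define
\begin{equation}\label{eq:shift}
\theta_j:=
\begin{cases}
0, & j\in A,\\
\theta_j^*-\theta_{a_k}^*, & j\in S_k,
\end{cases}
\end{equation}
and put $f:=BC^T\theta$ and $d:=Cf-r$, so that~\eqref{eq:bal} and~\eqref{eq:dc} hold.

On lines inside $A$ we have $f_e=0$. By (T), any other line has both endpoints in some $S_k\cup\{a_k\}$. On that set $\theta-\theta^*$ is constant, so $f_e=f_e^*$. With Lemma~\ref{lem:tie}, this shows that $f$ vanishes on all lines incident to $A$. Hence $Cf$ is zero on $A$ and equals $Cf^*$ elsewhere, which gives~\eqref{eq:ace}. Since $r$ is zero on $A$, also $d$ is zero on $A$ and equals $d^*$ elsewhere.

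The only entries of $d^*$ and $f^*$ that have changed are in $A$ and are now zero, so $(\theta,0,d,f)$ is feasible by (ii). By (i), it costs strictly less than the optimum unless $d^*$ is zero on $A$.
\end{proof}

The flows of the area are unchanged as well.

\begin{cor}\label{cor:flows}
Under the assumptions of Proposition~\ref{prop:local}, $f_e^*=0$ on every line incident to $A$.
\end{cor}
\begin{proof}
Lemma~\ref{lem:tie} covers the tie-lines. Since $Cf^*=r+d^*$ is zero on $A$,
\[
0=\sum_{j\in A}\theta_j^*(Cf^*)_j=\sum_{e\text{ inside }A}\frac{(f_e^*)^2}{B_e},
\]
where the second equality uses~\eqref{eq:dc} and the vanishing of $f^*$ on the tie-lines.
\end{proof}

\subsection{Relation to the Original Statement and Proof}
Proposition~\ref{prop:local} contains Proposition~5 of~\cite{liang2023}. That statement assumes that each $c_j$ is strictly convex with its minimum at $0$. This implies (i), since a second minimizer $s$ would give $c_j(s/2)<c_j(0)$.

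Assumption (ii) is tacit in~\cite{liang2023}, where it is used to conclude that the comparison point satisfies~\eqref{eq:flim} and~\eqref{eq:dlim}. It is also necessary. The calculation in Corollary~\ref{cor:flows} shows that any feasible point with $d=0$ on $A$ has $f=0$ inside $A$, so (ii) must hold if such a point exists.

The proof in~\cite{liang2023} chooses $d$ and $f$ first and defines the angles by the pseudo-inverse of the Laplacian $CBC^T$. To recover~\eqref{eq:dc}, it uses Lemma~\ref{lem:tie} and two further lemmas, one on area sums and one on the Laplacian equation. The latter is proved from the rank of a connected Laplacian by peeling off leaf areas, and is applied twice. Uniqueness of the optimum then finishes the argument. Starting from the angles~\eqref{eq:shift} makes~\eqref{eq:dc} true by definition, and both further lemmas disappear. Failures that split the grid into islands need no separate attention, because removing lines creates no new connection between the sets $A,S_1,\dots,S_q$.

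The proof also makes no use of the linearity of~\eqref{eq:dc}. Suppose that this constraint is replaced by $f_{ij}=\varphi_{ij}(\theta_i-\theta_j)$, for arbitrary functions with $\varphi_{ij}(0)=0$. If $f$ is defined from~\eqref{eq:shift} by this rule, the proofs of Lemma~\ref{lem:tie} and Proposition~\ref{prop:local} go through unchanged. An example is lossless AC flow at fixed voltage magnitudes, where $\varphi_{ij}(s)=b_{ij}\big(\sin(\delta_{ij}+s)-\sin\delta_{ij}\big)$ and $\delta_{ij}$ is the pre-contingency angle difference. The conclusion then concerns global minimizers of a possibly nonconvex problem. We make no claim that a controller converges to one.

\section{Detection of Critical Failures}\label{sec:critical}
We now turn to failures for which~\eqref{eq:uc} is infeasible. The tree structure is not needed for their detection.

\subsection{Growth of the Dual Variables}
Let $x=(\theta,\omega,d,f)$. Write~\eqref{eq:bal}--\eqref{eq:ace} as $Hx=h$ and~\eqref{eq:flim} as $Kx\le g$, and let $\lambda=(\mu,\nu)$ be the corresponding dual variables. As in~\cite[Sec.~VI-A]{liang2023}, the line limits are finite and the controller has two properties.

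\textbf{UC1}: The control limits~\eqref{eq:dlim} hold for all $t\ge0$.

\textbf{UC2}: The dual variables follow the standard update
\[
\dot\mu=Hx-h,\qquad \dot\nu=[Kx-g]^+_\nu,
\]
where $[y]^+_\nu$ is obtained from $y$ by replacing $y_i$ with $0$ whenever $y_i\le0$ and $\nu_i\le0$. In particular, $\dot\nu\ge Kx-g$.

Trajectories are understood in the usual sense: on $[0,\infty)$, $x$ is locally integrable, $\lambda$ is locally absolutely continuous, and the updates hold almost everywhere.

\begin{prop}\label{prop:dual}
Assume finite line limits, UC1 and UC2. If~\eqref{eq:uc} is infeasible, then $\liminf_{t\to\infty}\|\lambda(t)\|/t>0$. In particular, $\limsup_{t\to\infty}|\lambda_i(t)|=\infty$ for some $i$.
\end{prop}
\begin{proof}
Let $\hat x(t):=\frac1t\int_0^t x(s)\,ds$. Integrating UC2 gives
\begin{subequations}
\begin{align}
H\hat x(t)-h&=\big(\mu(t)-\mu(0)\big)/t, \label{eq:avg1}\\
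K\hat x(t)-g&\le\big(\nu(t)-\nu(0)\big)/t. \label{eq:avg2}
\end{align}
\end{subequations}
Suppose that $\lambda(t_k)/t_k\to0$ for some $t_k\to\infty$. Both right-hand sides then tend to zero along $t_k$. By~\eqref{eq:avg2}, $\hat f(t_k)$ is bounded, and along a subsequence it converges to some $f$ satisfying~\eqref{eq:flim}. By~\eqref{eq:avg1}, along this subsequence,
\[
\hat d(t_k)\to d:=Cf-r,\qquad BC^T\hat\theta(t_k)\to f,
\]
and $ECf=0$. The limit $d$ satisfies~\eqref{eq:dlim} by UC1. The range of a matrix is closed, so $f=BC^T\theta$ for some $\theta$. Thus $(\theta,0,d,f)$ is feasible, a contradiction.
\end{proof}

The last assertion of Proposition~\ref{prop:dual} is the detection guarantee of~\cite{liang2023}: after a critical failure, any fixed thresholds on the magnitudes of the dual variables are eventually exceeded. The linear rate is not new, as it can also be read off from the proof given there.

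\subsection{Localization after Constraint Lifting}
The remedies proposed in~\cite{liang2023} for a critical failure are to widen the control limits and to lift area constraints. Widening limits preserves assumption (ii). Replacing the rows of~\eqref{eq:ace} for two adjacent areas by their sum merges these areas. This contracts one edge of the tree, so a tree-partitioned network remains tree-partitioned. Once a sequence of such steps has made the problem feasible, Proposition~\ref{prop:local} applies to the merged partition. Each of its non-associated areas that satisfies (i) and (ii) keeps its injections.

\section{Conclusion}
We have given short, self-contained proofs of the localization and detection guarantees of~\cite{liang2023}, under the assumptions used there. Localization follows from a sum over a cut and the angle shift~\eqref{eq:shift}. Detection follows from averaging the primal trajectory. As in the original work, localization is a statement about the steady state, and it does not exclude transients in the non-associated areas.

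\begin{thebibliography}{11}

\bibitem{liang2023}
C.~Liang, L.~Guo, A.~Zocca, S.~H. Low, and A.~Wierman, ``Adaptive network response to line failures in power systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~10, no.~1, pp.~333--344, 2023, arXiv:2005.11319.

\bibitem{zhao2016}
C.~Zhao, E.~Mallada, S.~H. Low, and J.~Bialek, ``A unified framework for frequency control and congestion management,'' in \emph{Proc. Power Systems Computation Conference}, 2016.

\bibitem{mallada2017}
E.~Mallada, C.~Zhao, and S.~H. Low, ``Optimal load-side control for frequency regulation in smart grids,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~12, pp.~6294--6309, 2017.

\bibitem{guo2019}
L.~Guo, C.~Liang, A.~Zocca, S.~H. Low, and A.~Wierman, ``Less is more: Real-time failure localization in power systems,'' arXiv:1904.05461, 2019.

\bibitem{liang2020}
C.~Liang, L.~Guo, A.~Zocca, S.~Yu, S.~H. Low, and A.~Wierman, ``An integrated approach for failure mitigation \& localization in power systems,'' arXiv:2004.10401, 2020.

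\bibitem{guo2021}
L.~Guo, C.~Liang, A.~Zocca, S.~H. Low, and A.~Wierman, ``Line failure localization of power networks part I: Non-cut outages,'' \emph{IEEE Trans. Power Syst.}, vol.~36, no.~5, pp.~4140--4151, 2021.

\bibitem{zocca2021}
A.~Zocca, C.~Liang, L.~Guo, S.~H. Low, and A.~Wierman, ``A spectral representation of power systems with applications to adaptive grid partitioning and cascading failure localization,'' arXiv:2105.05234, 2021.

\bibitem{nedic2009}
A.~Nedi\'c and A.~Ozdaglar, ``Approximate primal solutions and rate analysis for dual subgradient methods,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1757--1780, 2009.

\bibitem{yu2015}
H.~Yu and M.~J. Neely, ``On the convergence time of dual subgradient methods for strongly convex programs,'' arXiv:1503.06235, 2015.

\bibitem{onnheim2017}
M.~\"Onnheim, E.~Gustavsson, A.-B. Str\"omberg, M.~Patriksson, and T.~Larsson, ``Ergodic, primal convergence in dual subgradient schemes for convex programming, II: The case of inconsistent primal problems,'' \emph{Math. Program.}, vol.~163, pp.~57--84, 2017.

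\bibitem{applegate2021}
D.~Applegate, M.~D\'iaz, H.~Lu, and M.~Lubin, ``Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming,'' arXiv:2102.04592, 2021.

\end{thebibliography}

\end{document}
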